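\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\m}{\mathbf{m}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ecen}{\epsilon_{\rm cen}}
\newcommand{\edis}{\epsilon_{\rm dis}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\medskip}

\title{The Stability Margin Lost by Sharing Low-Dimensional States in Distributed Control of Multi-Channel Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

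\begin{document}
\maketitle

\begin{abstract}
Liu, Wang, Fullmer and Morse showed that a jointly controllable, jointly observable multi-channel linear system can be stabilized over any strongly connected graph by controllers which share sub-states of small dimension. One scalar per agent is enough when the eigenvalues are distinct. This paper bounds from both sides what small dimensions cost in robustness. The setting is continuous time, with ideal links, linear time-invariant controllers and no open-loop eigenvalues on the imaginary axis. The cost is the factor by which the best additive stability margin falls below that of centralized control.

Let $c\ge1$ be the least total shared dimension on a vertex cut of the graph, which may be any strongly connected graph that is not complete. Let $\delta$ be Carleson's interpolation constant of the $n$ unstable eigenvalues, assumed distinct. The worst-case loss is shown to be $\delta^{-1/c}$, up to factors polynomial in $n$, in the inverse separation of the eigenvalues, and in a modal condition number of the system. Without the condition number, the upper bound holds with exponent $\min\{1,2/(c-1)\}$ in place of $1/c$ and one extra logarithm. For the spectrum $\{1,\dots,n\}$, the number $\delta^{-1/c}$ is about $(3+2\sqrt2)^{n/c}$, and the worst-case loss is polynomial in $n$ if and only if $c=\Omega(n/\log n)$. For arbitrary spectra, the upper and lower bounds agree up to polynomial and logarithmic factors once $c$ is tripled, and the worst case loses nothing exactly when $c\ge n$.
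\end{abstract}

\begin{IEEEkeywords}
Multi-channel linear systems, distributed control, stability margin, vertex connectivity, controllability Gramian.
\end{IEEEkeywords}

\section{Introduction}

Agents who jointly control a linear system need to exchange very few signals in order to stabilize it \cite{LWFM}. The purpose of this paper is to find out how many they must exchange if the closed loop is also to tolerate modeling errors. The process considered is the $m$-channel system
\begin{equation}\label{sys}
\dot x=Ax+\sum_{i\in\m}B_iu_i,\qquad y_i=C_ix,\qquad i\in\m=\{1,\dots,m\},
\end{equation}
with real coefficient matrices of any compatible sizes. Write $u\in\R^p$ and $y$ for the stacked input and output, and $P(s)$ for the transfer matrix from $u$ to $y$. Throughout, \eqref{sys} is jointly controllable and jointly observable, and $A$ has no eigenvalue on the imaginary axis. The eigenvalues of $A$ in the open right half-plane $\Cp$, listed with multiplicity, form the {\em unstable spectrum} $\Lambda=\{\lambda_1,\dots,\lambda_n\}$, where $n\ge1$. Thus $n$ counts unstable eigenvalues only. Some of the $B_i$ and $C_i$ may be zero.

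The controllers are those of \cite[\S IV]{LWFM}. A directed {\em neighbor graph} $\mathbb N$ assigns to agent $i$ a set of neighbors $\Nb_i$ which contains $i$. Agent $i$ {\em follows} $j$ if $j\in\Nb_i$. Each agent $i$ runs a finite-dimensional, linear, time-invariant system with output $u_i$. Its state consists of a {\em shared sub-state} $x_i\in\R^{n_i}$ and a private sub-state of unrestricted dimension. Its inputs are $y_j$ and $x_j$ for $j\in\Nb_i$, received without noise or delay. Together these $m$ systems form a {\em distributed controller}. The graph and the dimensions $n_i\ge0$ will be called the {\em network}.

For $\s\subset\m$ let $\Nb_\s=\bigcup_{i\in\s}\Nb_i$. A {\em cut} is a nonempty set $\s$ with $\Nb_\s\ne\m$. The {\em width} of a cut and the {\em capacity} of the network are
\[
c(\s)=\sum_{i\in\Nb_\s-\s}n_i,\qquad c=\min_{\text{cuts }\s}c(\s).
\]
It is assumed that $\mathbb N$ is strongly connected but not complete, and that $c\ge1$. If all the $n_i$ equal $k$, then $c$ is $k$ times the vertex connectivity of $\mathbb N$.

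\subsection{The Problem}

The {\em margin} of an internally stabilizing controller $u=K(s)y$ is
\[
\|K(I-PK)^{-1}\|_\infty^{-1}.
\]
This is the radius of the largest open ball of stable additive perturbations of $P$ on which the loop remains stable. Let $\ecen$ and $\edis$ be the suprema of the margin over centralized and over distributed controllers, with $\edis=0$ if no distributed controller stabilizes \eqref{sys}. The {\em loss} of the system on the network is $\Gamma=\ecen/\edis\in[1,\infty]$.

\smallskip\noindent{\em Margin Loss Problem:} Given a network and a self-conjugate list $\Lambda\subset\Cp$, estimate the supremum $\Gamma_{\max}$ of the loss over all systems \eqref{sys} with unstable spectrum $\Lambda$.

\subsection{Summary}

The main results are stated in \S\ref{results}. For distinct unstable eigenvalues with Carleson constant $\delta$, the worst loss is $\delta^{-1/c}$ up to factors polynomial in $n$, in the inverse separation of the eigenvalues and in a modal condition number (Theorem~\ref{t1}). An upper bound with about twice this exponent needs no conditioning at all. Theorem~\ref{t2} extends that bound to repeated eigenvalues, and Theorem~\ref{t3} gives bounds for an individual system.

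These results limit how far those of \cite{LWFM} can be improved. Consider a directed cycle and the eigenvalues $1,2,\dots,20$. By \cite[Theorem~2 and Corollary~1]{LWFM}, scalar shared sub-states suffice for free spectrum assignment. Yet there is such a system with $\ecen=1$ for which every distributed controller with scalar shared sub-states has margin below $10^{-13}$. In the other direction, the observer-based controller of \cite[\S II]{LWFM} shares full state estimates. For the eigenvalues $1,\dots,n$ on a cycle, the shared dimension can be reduced from $n$ by a factor of order $\log n$ at a polynomial worst-case loss, and by no more.

The proofs have three parts. In \S\ref{lower} it is shown that a cut confines the available control signals to those of a system with few inputs. A converse is proved in \S\ref{network}: any network of capacity $c$ can imitate any centralized stabilizing controller which acts through $c$ scalar signals and a stable precompensator. Finally, \S\ref{squaring} shows how to reduce a system to $c$ inputs while retaining a guaranteed fraction of its controllability Gramian.

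\subsection{Background}

Stabilization without communication is governed by fixed eigenvalues \cite{WD,CM}, for which \cite{AC} gives a rank test. That test is interpreted as a min-cut condition in \cite{PS}, and \cite{PMPS} relates stabilizability over a network to vertex-disjoint paths and eigenvalue multiplicities. In \cite{LWFM} the test yields a sufficient condition on the $n_i$. The tightness of that condition is left open there, and unmodeled dynamics are listed among the matters not treated. Later designs such as \cite{KLS,ZYCP} exchange full state estimates. Measures of how nearly fixed an eigenvalue is go back to \cite{VD}. We know of no earlier two-sided estimate of the achievable margin in terms of the $n_i$ and the graph.

It is well known that few inputs and clustered eigenvalues force a Gramian to be ill conditioned \cite{Pen,ASZ,BT,PZB,Ols}. The lower bound in \S\ref{lower} is a reduction to this phenomenon. Less is known about the converse. For symmetric matrices, \cite{CEMMR} bounds the least singular value of a random block Krylov matrix of block size $c$ from below by a power of the smallest normalized eigenvalue gap, with exponent of order $n/c$. The small-time behavior of the best Gramian with a given number of inputs is studied in \cite{TZ}. The bounds in \S\ref{squaring} apply to non-normal matrices and compare the reduced Gramian with that of an arbitrary given input matrix. For well-conditioned systems with separated eigenvalues they have the exact exponent.

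Several ideas in the proofs are borrowed. Dividing the unstable modes among channels is familiar from networked control \cite{QGC}, and the division used here is that of Mills's lemma \cite[Ch.~X]{Gar}. Lemma~\ref{lW} is a directed counterpart of the general-position representations of \cite{LSS}, proved with the Hall-type argument used for generator matrices with prescribed zeros \cite{DSY}. Imitating centralized dynamics by strong coupling follows \cite{KLS}. Lemma~\ref{lex} is an instance of the maximal-volume principle \cite{GT}.

\section{The Margin Lost to a Network}\label{results}

This section states the results, beginning with the centralized benchmark. A prime denotes transposition and a star the adjoint. The letter $\kappa$ denotes a sufficiently large absolute constant. Transfer matrices of controllers are real, rational and proper, and stable ones are realized with Hurwitz state matrices.

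\subsection{Centralized Control}

Choose coordinates in which $A=\diag\{A_+,A_-\}$, where $A_+$ has spectrum $\Lambda$. Let $B_+$ and $C_+$ be the corresponding parts of the stacked input and output matrices. For $u\in L_2[0,\infty)$ define
\[
\RR u=\int_0^\infty e^{-A_+t}B_+u(t)\,dt .
\]
The Gramians $G=\RR\RR^*$ and $Q$ are the positive definite solutions of
\[
A_+G+GA_+'=B_+B_+',\qquad A_+'Q+QA_+=C_+'C_+ .
\]
Let $\sigma_{\min}^2$ and $\sigma_{\max}^2$ be the extreme eigenvalues of $GQ$. Glover's theorem \cite{Glo}, valid for any stabilizable and detectable system with no eigenvalue on the imaginary axis, states that
\begin{equation}\label{glover}
\ecen=\sigma_{\min}.
\end{equation}

\subsection{Distinct Eigenvalues}

Distances in $\Cp$ will be measured by the pseudo-hyperbolic metric $\rho(z,\lambda)=|z-\lambda|/|z+\bar\lambda|<1$. Suppose that $\Lambda$ consists of $n\ge2$ distinct points. Its {\em Carleson constant} \cite[Ch.~VII]{Gar} and its {\em separation} are
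\[
\delta=\min_l\prod_{j\ne l}\rho(\lambda_l,\lambda_j),\qquad \rho_*=\min_{j\ne l}\rho(\lambda_l,\lambda_j).
\]
Write $G$ in a basis of eigenvectors of $A_+$, and let $D$ be its diagonal part. The {\em modal condition number} $\chi$ is the least positive number for which $D\preceq\chi^2G$. It does not depend on the scaling of the eigenvectors. Since $D^{-1/2}GD^{-1/2}$ has trace $n$,
\begin{equation}\label{chi}
\chi^{-2}D\preceq G\preceq nD.
\end{equation}

\begin{theorem}\label{t1}
Let $\Lambda$ consist of $n\ge2$ distinct points. On any network of capacity $c$ the following hold.
\begin{enumerate}
\item[(a)] Some system with unstable spectrum $\Lambda$ has $\chi=1$, $\ecen=1$ and
\[
\Gamma\ge\rho_*^{1-1/c}\,\delta^{-1/c}.
\]
\item[(b)] Every system with unstable spectrum $\Lambda$ has
\[
\Gamma\le n^{3/2}\chi\,\rho_*^{-1}\,\delta^{-1/c}.
\]
\item[(c)] Every such system has $\Gamma\le\sqrt2\,n^2\delta^{-1}$ and, if $c\ge2$,
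\[
\Gamma\le\kappa\,n^{9/2}\,\delta^{-2/(c-1)}\log(en/\delta).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The number $\chi$ is large only for systems which are already fragile under centralized control. Let $h=\max_l\|\operatorname{Res}_{\lambda_l}P\|/(2\re\lambda_l)$, the best margin available for any one unstable mode in isolation. In modal coordinates $Q_{ll}D_{ll}\le h^2$, so $Q\preceq nh^2D^{-1}$. Since $G\succeq\sigma_{\min}^2Q^{-1}$, it follows that $\chi\le\sqrt n\,h/\ecen$.
\end{remark}

\noindent{\bf Example:} For $\Lambda=\{1,\dots,n\}$ one has $\rho_*=1/(2n-1)$ and
\[
\delta^{-1}=\max_l\prod_{j\ne l}\frac{l+j}{|l-j|}=\max_{1\le l\le n}\frac12\binom{n+l}{l}\binom nl .
\]
For $n=20$ the term $l=14$ exceeds $10^{13}$. The sum $\sum_{l=0}^n\binom{n+l}l\binom nl$ is the value at $3$ of the $n$th Legendre polynomial, which is of order $\tau^n/\sqrt n$ with $\tau=3+2\sqrt2$. Hence $\delta^{-1}$ is within a polynomial factor of $\tau^n$. Theorem~\ref{t1} now gives the first two parts of the following corollary. The third is proved in \S\ref{lower}.

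\begin{corollary}\label{cor}
Let $\Lambda=\{1,\dots,n\}$ with $n\ge2$. The following hold uniformly over networks of capacity $c$.
\begin{enumerate}
\item[(a)] For fixed $a\ge0$, the supremum of the loss over systems with $\chi\le n^a$ is within a factor $n^{O(1)}$ of $\tau^{n/c}$.
\item[(b)] $\Gamma_{\max}$ is bounded by a polynomial in $n$ if and only if $c=\Omega(n/\log n)$.
\item[(c)] There is a system which is controllable and observable through every single channel and has $\Gamma\ge n^{-O(1)}\tau^{n/(c+2)}$.
\end{enumerate}
\end{corollary}

The system in (c) has all $B_i$ and $C_i$ nonzero, as is assumed in \cite{LWFM}. It has no fixed eigenvalues, so the condition of \cite[Theorem~2]{LWFM} asks for no shared sub-states at all.

\subsection{Arbitrary Spectra}

For $z\in\Cp$ let $\rho_1(z)\le\dots\le\rho_n(z)$ be the distances from $z$ to the members of $\Lambda$. For $k\ge1$ put
\[
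\beta_k=\inf_{z\in\Cp}\ \prod_{l>k}\rho_l(z),
\]
an empty product being $1$. This number vanishes if some eigenvalue occurs more than $k$ times.

\begin{theorem}\label{t2}
For any $\Lambda$ and any network of capacity $c$,
\[
\Gamma_{\max}\ge\beta_c^{-1/c}.
\]
If $1\le k<c$ and $\beta_k>0$, then
\[
\Gamma_{\max}\le\kappa\,n^{5/2}\eta^{-2}\log(en/\eta),\qquad \eta=\beta_k^{1/(c-k)}.
\]
Moreover $\Gamma_{\max}=1$ if and only if $c\ge n$.
\end{theorem}

When $c=3k$ one has $\eta^{-2}=\beta_k^{-1/k}$. Thus every network of capacity $3k$ achieves, for all systems and up to polynomial and logarithmic factors, a bound which no network of capacity $k$ can beat.

\subsection{Individual Systems}

Bounds for one system are obtained by using singular values in place of eigenvalues. For $z\in\Cp$ and a positive definite Hermitian matrix $X$, let
\[
Z(z)=(A_+-zI)(A_++\bar zI)^{-1},\qquad Z_X(z)=X^{-1/2}Z(z)X^{1/2}.
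\]
The moduli of the eigenvalues of these matrices are the $\rho_l(z)$. Let $b_k(X)$ be the infimum over $z\in\Cp$ of the product of the $n-k$ largest singular values of $Z_X(z)$, with $b_k(X)=1$ for $k\ge n$. Write $b_k=b_k(G)$. This number vanishes if some unstable eigenvalue has geometric multiplicity greater than $k$. As in \cite{LWFM}, $B_\s$ and $C_\s$ denote the stacked input and output matrices of the channels in $\s$.

\begin{theorem}\label{t3}
For any system \eqref{sys} and any network of capacity $c$ the following hold.
\begin{enumerate}
\item[(a)] If $\s$ is a cut and $k=c(\s)+\rank B_{\m-\s}+\rank C_{\Nb_\s}$, then $\edis\le\sigma_{\max}\,b_k^{1/k}$.
\item[(b)] If $k\ge1$ and $c\ge6k$, then $\edis\ge\sigma_{\min}\,b_k^{1/k}/(\kappa n^6)$.
\end{enumerate}
\end{theorem}

The following comparisons will be used in the proofs of all three theorems.

\begin{lemma}\label{lb}
\begin{enumerate}
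\item[(a)] $\beta_k\le b_k(X)\le1$. If $A_+$ is normal, then $b_k(I)=\beta_k$.
\item[(b)] If $X\preceq Y\preceq\gamma^2X$, then each of $b_k(X)$ and $b_k(Y)$ is at least $\gamma^{-k}$ times the other.
\item[(c)] If $\Lambda$ consists of $n\ge2$ distinct points, then $\beta_k\le\rho_*^{1-k}\delta$ and $\beta_1\ge\delta/(3n)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lb}} (a) By Weyl's inequality, the product of the $n-k$ largest singular values of a matrix is at least the product of its $n-k$ largest eigenvalue moduli. Equality holds for normal matrices. The upper bound holds because $Z_X(z)\to-I$ as $z\to+\infty$ along the real axis.

(b) Assume $k<n$. The matrices $Z_X(z)$ and $Z_Y(z)$ are similar through $X^{-1/2}Y^{1/2}$, whose condition number is at most $\gamma$. Corresponding singular values therefore differ by a factor of at most $\gamma$. For $z\notin\Lambda$, the product of the $n-k$ largest is $|\det Z(z)|$ divided by the product of the $k$ smallest. This gives the comparison for such $z$, and continuity gives it for the rest.

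(c) At an eigenvalue $z$ which attains $\delta$, the numbers $\rho_2(z),\dots,\rho_n(z)$ have product $\delta$ and each is at least $\rho_*$. Removing at most $k-1$ of them gives the first inequality. For the second, use the partial fraction expansion
\[
\prod_l\frac{z+\bar\lambda_l}{z-\lambda_l}=1+\sum_l\frac{a_l}{z-\lambda_l},\qquad |a_l|\le\frac{2\re\lambda_l}{\delta}.
\]
Since $|z-\lambda_l|\ge\rho_1(z)\re\lambda_l$, multiplication by $\rho_1(z)$ gives $\prod_{l>1}\rho_l(z)^{-1}\le1+2n/\delta\le3n/\delta$. \done

\section{The Limit Imposed by a Cut}\label{lower}

This section proves the lower bounds on the loss. A controller with a good margin must cancel every unstable initial state with little input energy. The cut restricts the inputs with which it can do so.

\pf{Theorem \ref{t3}(a)} Let a distributed controller stabilize \eqref{sys} with margin $\epsilon$. Signals may be complex in this proof, and $\hat u$ denotes the Laplace transform of $u$. Given $x_0\in\mathbb C^n$, add to the measurements the disturbance $\nu$ which equals $-C_+e^{A_+t}x_0$ for $t<0$ and vanishes for $t\ge0$. Then $\|\nu\|^2=x_0^*Qx_0$. The closed loop has a trajectory on which, for $t<0$, the process state is $\col\{e^{A_+t}x_0,0\}$ and the controller is at rest. For $t\ge0$ this trajectory is a free response. It is square integrable on the whole line, so its input $u$ is the response of $K(I-PK)^{-1}$ to $\nu$. This and the boundedness of the state give
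\begin{equation}\label{energy}
\|u\|^2\le\epsilon^{-2}x_0^*Qx_0,\qquad \RR u=-x_0 .
\end{equation}
Replace the part of $u$ belonging to $\m-\s$ by its orthogonal projection onto the row space of $B_{\m-\s}$. This preserves \eqref{energy}.

For $t\ge0$, the controllers of the agents in $\s$ form one time-invariant system which starts at rest. It is driven by the $c(\s)$ shared coordinates of the agents in $\Nb_\s-\s$ and by $C_{\Nb_\s}x$. Hence $\hat u$ lies in the span, over the rational functions, of $k$ rational vectors which do not depend on $x_0$. Choose a polynomial matrix $\Psi(s)$ whose kernel is this span. Then $u$ belongs to the closed subspace
\[
\mathcal M=\{v\in L_2[0,\infty):\ \Psi(s)\hat v(s)=0\text{ for all }s\in\Cp\}.
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal M$, and put $X=\RR\Pi\RR^*$. By \eqref{energy}, $\RR$ maps $\mathcal M$ onto $\mathbb C^n$, so $X\succ0$. The least value of $\|v\|^2$ over $v\in\mathcal M$ with $\RR v=-x_0$ is $x_0^*X^{-1}x_0$. Therefore $X^{-1}\preceq\epsilon^{-2}Q\preceq\epsilon^{-2}\sigma_{\max}^2G^{-1}$, and so
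\begin{equation}\label{sandwich}
X\preceq G\preceq(\sigma_{\max}/\epsilon)^2X .
\end{equation}

For all but finitely many $z\in\Cp$, the kernel of $\Psi(z)$ has dimension at most $k$. Fix such a $z$, and let $S$ be the isometry of $L_2[0,\infty)$ which multiplies transforms by $(s-z)/(s+\bar z)$. Then $S\mathcal M=\{v\in\mathcal M:\hat v(z)=0\}$, which has codimension at most $k$ in $\mathcal M$. The orthogonal projection onto this subspace is $S\Pi S^*$. Convolving $v$ with $e^{-\bar zt}$ multiplies $\RR v$ by $(A_++\bar zI)^{-1}$, and therefore $\RR S=Z(z)\RR$. It follows that
\[
X-Z(z)XZ(z)^*=\RR(\Pi-S\Pi S^*)\RR^*
\]
is positive semidefinite of rank at most $k$. Thus $Z_X(z)$ is a contraction with at most $k$ singular values below $1$. By continuity in $z$, $b_k(X)=1$. Lemma~\ref{lb}(b) and \eqref{sandwich} now give $b_k\ge(\epsilon/\sigma_{\max})^k$. \done

\pf{Theorem \ref{t1}(a) and of the lower bound in Theorem \ref{t2}} Take a cut $\s$ of width $c$, an agent $i_1\in\s$ and an agent $i_2\notin\Nb_\s$. Let $A$ be a real normal matrix with spectrum $\Lambda$. Put
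\begin{equation}\label{hard}
B_{i_1}=C_{i_2}=(A+A')^{1/2},
\end{equation}
and let the other $B_i$ and $C_i$ vanish. The matrix in \eqref{hard} is invertible, and $G=Q=I$. Hence $\ecen=\sigma_{\max}=1$ and $b_c=\beta_c$. Theorem~\ref{t3}(a) applies with $k=c$ and gives $\Gamma\ge\beta_c^{-1/c}$. If the eigenvalues are distinct, then $\chi=1$ because $A$ has orthonormal eigenvectors, and Lemma~\ref{lb}(c) completes the proof. \done

The argument is unchanged if the $n$ inputs in \eqref{hard} are spread over the agents in $\s$ and the $n$ outputs over those outside $\Nb_\s$. On a long enough cycle with equal $n_i$, the bound therefore holds with scalar channels.

\pf{Corollary \ref{cor}(c)} Let $A=\diag\{1,\dots,n\}$ and keep \eqref{hard}. Let every other $B_i$ and $C_i'$ be the column whose entries all equal $(mn)^{-1/2}$. The system is controllable and observable through each channel. Both Gramians equal $I+\frac{m-1}{mn}[1/(j+l)]_{j,l}$ and so lie between $I$ and $2I$. Thus $\ecen\ge1$ and $\sigma_{\max}\le2$, while $b_k\le2^{k/2}\beta_k$ by Lemma~\ref{lb}. Theorem~\ref{t3}(a) applies with $k=c+2$. With Lemma~\ref{lb}(c) it gives $\Gamma\ge\rho_*\delta^{-1/(c+2)}/(2\sqrt2)$. \done

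\section{Low-Rank Control Recast as Distributed Control}\label{network}

The goal of this section is to show that the whole capacity of a network can be used, even when each $n_i$ is much smaller than $c$.

\begin{proposition}\label{pnet}
Let $U(s)$ be a stable $p\times c$ transfer matrix, and let $K_0$ internally stabilize the cascade $PU$. On any network of capacity $c$, the number $\edis$ is at least the margin of the centralized controller $UK_0$.
\end{proposition}

This turns the upper bounds into statements about Gramians. Given $U$, let $\tilde B$ be the constant matrix for which $(sI-A_+)^{-1}(B_+U(s)-\tilde B)$ is stable. Define $G_U$ by $A_+G_U+G_UA_+'=\tilde B\tilde B'$. If $U$ is constant, then $\tilde B=B_+U$.

\begin{corollary}\label{cred}
If a stable $p\times c$ transfer matrix $U$ satisfies $\|U\|_\infty\le1$ and $G\preceq\gamma^2G_U$, then $\Gamma\le\gamma$.
\end{corollary}

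\pf{Corollary \ref{cred}} The unstable part of $PU$ is $C_+(sI-A_+)^{-1}\tilde B$. This realization is minimal because $G_U\succ0$, so the cascade has no hidden unstable modes. The least eigenvalue of $G_UQ$ is at least $\sigma_{\min}^2/\gamma^2$. By \eqref{glover} applied to $PU$, the supremum of the margins of controllers $K_0$ for $PU$ is at least $\sigma_{\min}/\gamma$. Since $\|U\|_\infty\le1$, the margin of $UK_0$ for $P$ is no smaller than that of $K_0$ for $PU$. Now apply Proposition~\ref{pnet}. \done

\subsection{A Coupling Matrix}

Let $\xi=\col\{x_1,\dots,x_m\}\in\R^N$, where $N=\sum_in_i\ge c$. Each coordinate $\alpha$ of $\xi$ is owned by one agent. Let $S_\alpha$ be the set of coordinates owned by that agent's neighbors. In particular $\alpha\in S_\alpha$.

\begin{lemma}\label{lW}
There are real matrices $W_{N\times N}$, $V_{N\times c}$ and $L_{c\times N}$ with the following properties.
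\begin{enumerate}
\item[(a)] Row $\alpha$ of $W$ is supported in $S_\alpha$.
\item[(b)] $WV=0$, $LW=0$, $LV=I$, and the other $N-c$ eigenvalues of $W$ lie in $\Cp$.
\item[(c)] Any $c$ rows of $V$ are independent, and so are any $c$ columns of $L$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lW}} If $N=c$, take $W=0$ and $V=L=I$. Suppose $N>c$. The owners of a nonempty set $\mathcal I$ of coordinates either form a cut or have every agent among their neighbors. Hence
\begin{equation}\label{hall}
\Big|\bigcup_{\alpha\in\mathcal I}S_\alpha\Big|\ge\min\{N,|\mathcal I|+c\}.
\end{equation}
Consider pairs $(V,\Omega)\in\R^{N\times c}\times\R^{N\times N}$ in which any $c$ rows of $V$ are independent. Define row $\alpha$ of $W(V,\Omega)$ to be the orthogonal projection of row $\alpha$ of $\Omega$ onto the space of row vectors which are supported in $S_\alpha$ and annihilate $V$. The rows of $V$ indexed by $S_\alpha$ have rank $c$, so $W(V,\Omega)$ is a rational function which is regular at every such pair. It satisfies (a) and $WV=0$.

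We claim that no principal minor of $W(V,\Omega)$ of order at most $N-c$ vanishes identically. Fix a set $\mathcal I$ of $N-c$ coordinates. Let $W_{\mathcal I}$ be a generic $(N-c)\times N$ matrix whose rows have supports $S_\alpha$, $\alpha\in\mathcal I$. By \eqref{hall} and Hall's marriage theorem, its pattern has a perfect matching after any $c$ columns are deleted. So all its maximal minors are nonzero. Its principal minors indexed by subsets of $\mathcal I$ are nonzero too, because $\alpha\in S_\alpha$. Its kernel has dimension $c$ and contains no nonzero vector with $c$ zero entries. A basis matrix $V$ of the kernel therefore has any $c$ rows independent. If the rows of $\Omega$ indexed by $\mathcal I$ are those of $W_{\mathcal I}$, then so are the rows of $W(V,\Omega)$ indexed by $\mathcal I$. This proves the claim.

Choose $(V,\Omega)$ so that all these finitely many minors are nonzero. Then any $N-c$ rows of $W$ are independent, and $\ker W$ is the range of $V$. The Fisher--Fuller theorem \cite{FF} states that a real square matrix with nonzero leading principal minors can be multiplied on the left by a real diagonal matrix so that all its eigenvalues become positive. Let $D_0$ be such a diagonal matrix for the leading block of $W$ of order $N-c$, and replace $W$ by $\diag\{D_0,tI_c\}W$. For small $t>0$, continuity shows that this matrix has $N-c$ eigenvalues in $\Cp$. Its kernel still has dimension $c$, so the zero eigenvalue is semisimple and there is an $L$ satisfying (b). Finally, a nonzero combination of the rows of $L$ with $c$ zero entries would give a dependence among $N-c$ rows of $W$. Thus (c) holds. \done

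\subsection{Analysis}

\pf{Proposition \ref{pnet}} It may be assumed that $K_0$ is strictly proper. To see this, let $R_0=K_0(I-PUK_0)^{-1}$ and multiply $K_0$ by $\phi(s)=h/(s+h)$. Since $R_0PU$ is stable and strictly proper, $\|(1-\phi)R_0PU\|_\infty\to0$ as $h\to\infty$. So the loop remains stable for large $h$, and $R_0$ becomes $\phi(I+(1-\phi)R_0PU)^{-1}R_0$. As $\|\phi\|_\infty=1$, the margin decreases by an arbitrarily small amount.

Take a minimal realization $(A_K,B_K,C_K)$ of $K_0$ and a matrix $H$ for which $A_K-HC_K$ is Hurwitz. Write $K_0$ as $\dot\zeta=(A_K-HC_K)\zeta+Hw+B_Ky$, $w=C_K\zeta$. The centralized controller then takes the form
\begin{equation}\label{cen}
w=F(s)w+Y(s)y,\qquad u=U(s)w,
\end{equation}
with $F$ and $Y$ stable and strictly proper. Let $Y_j$ be the block of columns of $Y$ which multiplies $y_j$, and $U_i$ the block of rows of $U$ which produces $u_i$.

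The neighbors of agent $i$ own at least $c$ coordinates, since either $\Nb_i=\m$ or $\{i\}$ is a cut. The same is true of the followers of agent $j$. Indeed, the agents who do not follow $j$, if there are any, form a cut $\s$, and $\Nb_\s-\s$ consists of followers of $j$. By Lemma~\ref{lW}(c) there are therefore matrices $E_i$ and $J_j$ with
\[
E_iV=I,\qquad LJ_j=I,
\]
such that $E_i\xi$ involves only coordinates owned by neighbors of $i$, and the nonzero rows of $J_j$ belong to followers of $j$. Let $W_i$, $V_i$ and $J_{ij}$ be the blocks of rows of $W$, $V$ and $J_j$ which belong to agent $i$. For a gain $g>0$, give agent $i$ the controller
\begin{equation}\label{dis}
\begin{aligned}
\dot x_i&=-g^2W_i\xi+g(f_i-x_i),\\
f_i&=V_iF(s)E_i\xi+\sum_{j\in\Nb_i}J_{ij}Y_j(s)y_j,\\
u_i&=U_i(s)E_i\xi .
\end{aligned}
\end{equation}
This uses only signals which agent $i$ receives. The states of the stable filters form its private sub-state.

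In stacked form, \eqref{dis} reads $f=\mathcal F\xi+\mathcal Yy$, $u=\mathcal U\xi$ and $\xi=\Phi_gf$, where
\[
\mathcal FV=VF,\qquad L\mathcal Y=Y,\qquad \mathcal UV=U,\qquad \Phi_g=g\big((s+g)I+g^2W\big)^{-1}.
\]
The matrix $-gI-g^2W$ is Hurwitz. On the range of $V$, $\Phi_g$ acts as $g/(s+g)$. On $\ker L$ its norm is $O(1/g)$ uniformly in $\Cp$, by Lemma~\ref{lW}(b). Since $\mathcal F$ and $\mathcal Y$ are stable and strictly proper, the matrix
\[
\Delta_g=(\Phi_g-VL)\begin{bmatrix}\mathcal F&\mathcal Y\end{bmatrix}
\]
satisfies $\|\Delta_g\|_\infty\to0$ as $g\to\infty$. With $w=Lf$ and $d=\Delta_g\col\{\xi,y\}$, the controller equations become
\[
\xi=Vw+d,\qquad w=Fw+Yy+L\mathcal Fd,\qquad u=Uw+\mathcal Ud .
\]
This is \eqref{cen} with a disturbance $d$ entering through stable filters. Close the loop with $y=Pu+\nu$. If $d$ is regarded as an external signal, all transfer matrices from $(d,\nu)$ to $(\xi,y,u)$ are stable and independent of $g$. Let $T_d$ be the one from $d$ to $\col\{\xi,y\}$.

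To verify internal stability, put $\mathcal T=\mathcal F+\mathcal YP\mathcal U$. The characteristic polynomial of the distributed loop is a Hurwitz polynomial times
\[
\det(sI-A)\det(I-\Phi_g\mathcal T)=\det(sI-A)\det(I-VL\mathcal T)\det(I-\Delta_gT_d).
\]
Here $\det(I-VL\mathcal T)=\det(I-F-YPU)$. The product of the first two factors on the right thus has no zeros or poles in the closed right half-plane, because \eqref{cen} is stabilizing. For large $g$ the same is true of the third factor. So \eqref{dis} is stabilizing. Moreover, since $\|\Delta_g\|_\infty\to0$, its closed-loop transfer matrix from $\nu$ to $u$ converges in norm to that of \eqref{cen}. \done

\section{Reducing the Number of Inputs}\label{squaring}

It remains to find matrices $U$ to which Corollary~\ref{cred} can be applied. Two methods will be used. The first divides the eigenvalues among the $c$ inputs and gives the exact exponent. The second makes no use of eigenvectors and applies to every system.

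\subsection{Dividing the Spectrum}

Suppose the eigenvalues are distinct. Work in a self-conjugate basis of eigenvectors of $A_+$, and let $r_l\ne0$ be the $l$th row of $B_+$. The $l$th row of $\tilde B$ is $\tilde r_l=r_lU(\lambda_l)$, and
\[
G=\left[\frac{r_lr_j^*}{\lambda_l+\bar\lambda_j}\right],\qquad G_U=\left[\frac{\tilde r_l\tilde r_j^*}{\lambda_l+\bar\lambda_j}\right].
\]
For a nonempty index set $\mathcal I$, let $\mathcal K_{\mathcal I}$ be the positive definite matrix with entries $2\sqrt{\re\lambda_l\re\lambda_j}/(\lambda_l+\bar\lambda_j)$, $l,j\in\mathcal I$. By Cauchy's formula its determinant is the product of $\rho(\lambda_l,\lambda_j)^2$ over the pairs in $\mathcal I$. The $l$th diagonal entry of its inverse is therefore $\prod_{j\in\mathcal I-\{l\}}\rho(\lambda_l,\lambda_j)^{-2}$. Bounding the norm of the inverse by its trace gives
\begin{equation}\label{cauchy}
\mathcal K_{\mathcal I}\succeq\frac1n\Big(\min_{l\in\mathcal I}\prod_{j\in\mathcal I-\{l\}}\rho(\lambda_l,\lambda_j)^2\Big)I .
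\end{equation}

\pf{Theorem \ref{t1}(b)} Divide $\Lambda$ into $c$ self-conjugate classes, some possibly empty, so as to maximize the product of $\rho$ over all pairs which share a class. Let $a(l)$ be the class of $\lambda_l$. Fix $l$, and let $q_a$ be the product of the distances from $\lambda_l$ to the members of class $a$ other than $\lambda_l$ and $\bar\lambda_l$. Moving $\{\lambda_l,\bar\lambda_l\}$ to class $a$ multiplies the objective by $q_a/q_{a(l)}$ or by its square. So $q_{a(l)}$ is the largest of the $q_a$. Since $\prod_aq_a\ge\delta$, it follows that $q_{a(l)}\ge\delta^{1/c}$. The product of the distances from $\lambda_l$ to all other members of its class is thus at least $\rho_*\delta^{1/c}$.

Let $0<t<1/(\sqrt n\chi)$, and prescribe $\tilde r_l=t\|r_l\|e_{a(l)}'$, where $e_a$ is the $a$th unit vector. The Gramian of these rows is $\tilde G=t^2D^{1/2}\mathcal KD^{1/2}$, where $\mathcal K$ is the direct sum of the matrices $\mathcal K_{\mathcal I}$ of the classes. By \eqref{chi}, \eqref{cauchy} and $\mathcal K\preceq nI$,
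\[
t^2n^{-2}\rho_*^2\delta^{2/c}\,G\preceq\tilde G\preceq t^2nD\prec G .
\]
The matrix $G-\tilde G$ is the Pick matrix of the interpolation conditions $r_lU(\lambda_l)=\tilde r_l$. The tangential Nevanlinna--Pick theorem \cite[Ch.~18]{BGR} states that if the Pick matrix is positive definite, these conditions have a stable rational solution with $\|U\|_\infty\le1$. The data are self-conjugate, so averaging $U(s)$ with $\overline{U(\bar s)}$ gives a real solution. For this solution $G_U=\tilde G$. Corollary~\ref{cred} gives $\Gamma\le n/(t\rho_*\delta^{1/c})$. Now let $t\to1/(\sqrt n\chi)$. \done

\pf{the first bound in Theorem \ref{t1}(c)} Let $v_l'$ be the longer of the real and imaginary parts of $r_l$, scaled to unit length. Following Bang \cite{Bang}, choose signs to maximize the length of $v=\frac1n\sum_l\pm v_l$. Then $\|v\|\le1$, and since no change of one sign lengthens $v$, $|v_l'v|\ge1/n$ for each $l$. Thus $|r_lv|\ge\|r_l\|/(\sqrt2n)$. For $U=ve_1'$, inequalities \eqref{cauchy} and \eqref{chi} give
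\[
G_U\succeq\frac{\delta^2}{2n^3}D\succeq\frac{\delta^2}{2n^4}G .
\]
The bound follows from Corollary~\ref{cred}. \done

\subsection{Maximizing a Determinant}

Now let $\Lambda$ be arbitrary. Restricting the input to the row space of $B_+$ does not change $G$, so it may be assumed that $p\le n$. If $c\ge p$, then $U=[\,I\ \ 0\,]$ gives $\Gamma=1$, and all the asserted upper bounds on the loss hold. Assume therefore that $c<p\le n$.

Suppose $1\le k<c$ and $b_k>0$. Then every eigenvalue of $A_+$ has geometric multiplicity at most $k$. By the Hautus test, $(A_+,B_+X)$ is controllable for generic $X\in\R^{p\times c}$. Let $U$ maximize $\det G_X$ over the real constant matrices $X$ with Frobenius norm $\|X\|_F\le1$. Then $0\prec G_U\preceq G$.

\begin{proposition}\label{pvol}
Let $\gamma$ be the least positive number for which $G\preceq\gamma^2G_U$, and let $\theta=b_k(G_U)^{1/(c-k)}$. Then $0<\theta\le1$ and, with an absolute constant $\kappa_0$,
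\[
\gamma\le\kappa_0\,n^{5/2}\theta^{-2}\log(en/\theta).
\]
\end{proposition}

The proof rests on two lemmas. The first says that if a signal has no effect when applied through $U$, then its effect through any other matrix can be reproduced cheaply through $U$. The second provides a large supply of such signals. Write $\RR_Xf=\RR(Xf)$, so that $G_X=\RR_X\RR_X^*$.

\begin{lemma}\label{lex}
Let $\psi\in L_2([0,\infty);\R^c)$ satisfy $\RR_U\psi=0$, and let $X\in\R^{p\times c}$ have $\|X\|_F\le1$. Then $\RR_X\psi=\RR_Uf$ for some real $f$ with $\|f\|\le n\|\psi\|$.
\end{lemma}

\pf{Lemma \ref{lex}} Assume $\|\psi\|=1$. Subtracting a multiple of $U$ from $X$ does not change $\RR_X\psi$, so $X$ may be taken orthogonal to $U$. Then $X_t=U\cos t+X\sin t$ has Frobenius norm at most $1$ for all $t$. Let $f$ be the solution of $\RR_Uf=\RR_X\psi$ of least norm, and suppose $f\ne0$. Extend $f_1=f/\|f\|$ to an orthonormal basis $f_1,\dots,f_n$ of $(\ker\RR_U)^\perp$. Consider
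\[
q(t)=\det\begin{bmatrix}\RR_{X_t}\psi&\RR_{X_t}f_2&\cdots&\RR_{X_t}f_n\end{bmatrix}.
\]
This is a trigonometric polynomial of degree at most $n$. Since $\psi,f_2,\dots,f_n$ are orthonormal, $q(t)^2\le\det G_{X_t}\le\det G_U$. The first column equals $\|f\|\sin t\,\RR_Uf_1$, so $|\dot q(0)|=\|f\|(\det G_U)^{1/2}$. Bernstein's inequality $|\dot q(0)|\le n\max_t|q(t)|$ gives $\|f\|\le n$. \done

\begin{lemma}\label{ltheta}
There is a stable $c\times c$ transfer matrix $\Theta$ such that $\theta\le\|\Theta(z)\|\le1$ for all $z\in\Cp$, and such that $\RR_U\psi=0$ whenever $\hat\psi=\Theta\hat h$ with $h\in L_2[0,\infty)$.
\end{lemma}

\pf{Lemma \ref{ltheta}} Change coordinates by $G_U^{-1/2}$, so that $G_U=I$ and $A_++A_+'=\tilde B\tilde B'$ with $\tilde B=B_+U$. Put
\[
\Theta(s)=I-\tilde B'(sI+A_+')^{-1}\tilde B .
\]
Then $(sI-A_+)^{-1}\tilde B\Theta(s)=(sI+A_+')^{-1}\tilde B$ is stable and strictly proper. If $\hat\psi=\Theta\hat h$, the solution of $\dot x=A_+x+\tilde B\psi$ with $x(0)=0$ is therefore bounded. Hence $\RR_U\psi=\lim_{t\to\infty}e^{-A_+t}x(t)=0$.

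With $M=(zI+A_+')^{-1}\tilde B$, direct multiplication gives
\[
I-\Theta(z)^*\Theta(z)=2\re z\;M^*M,\qquad I-Z(z)^*Z(z)=2\re z\;MM^* .
\]
So both $\Theta(z)$ and $Z(z)$ are contractions, and the singular values of $Z(z)$ are those of $\Theta(z)$ together with $n-c$ ones. It follows that $b_k(G_U)\le\|\Theta(z)\|^{c-k}$. \done

\pf{Proposition \ref{pvol}} That $0<\theta\le1$ follows from Lemma~\ref{lb}. Use will be made of the corona theorem in the following form \cite[Theorem~0.1]{TW}, transferred from the disk to $\Cp$. If $\omega$ is a row of analytic functions with $0<d\le\|\omega(z)\|\le1$ on $\Cp$, then there is a column $\varphi$ of analytic functions with $\omega\varphi=1$ and $\|\varphi(z)\|\le\kappa_0d^{-2}\log(e/d)$. The constant $\kappa_0$ does not depend on the number of functions.

Apply this to the $c^2$ entries of $\Theta/\sqrt c$, with $d=\theta/\sqrt c$. The result is an analytic $c\times c$ matrix $\Xi$ with
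\[
\operatorname{trace}(\Theta\Xi)=1,\qquad \|\Xi(z)\|_F\le\mu:=\kappa_0\sqrt c\,\theta^{-2}\log(e\sqrt c/\theta).
\]
Let $u\in L_2([0,\infty);\R^p)$ have scalar components $u^1,\dots,u^p$. For $j\le p$ and $a\le c$, let $\psi_{ja}$ be the real part of the signal whose transform is $\Theta\Xi e_a\hat u^j$. By Lemma~\ref{ltheta} and the properties of $\Xi$,
\[
\RR_U\psi_{ja}=0,\qquad u=\sum_{j,a}e_je_a'\psi_{ja},\qquad \sum_{j,a}\|\psi_{ja}\|^2\le\mu^2\|u\|^2 .
\]
Apply Lemma~\ref{lex} to each $\psi_{ja}$ with $X=e_je_a'$, and add. This yields an $f$ with $\RR u=\RR_Uf$ and
\[
\|f\|\le n\sum_{j,a}\|\psi_{ja}\|\le n\sqrt{pc}\,\mu\|u\|\le n^2\mu\|u\|.
\]
The images of the unit balls under $\RR$ and $\RR_U$ are the ellipsoids $\{x:x'G^{-1}x\le1\}$ and $\{x:x'G_U^{-1}x\le1\}$. The first is contained in $n^2\mu$ times the second. So $\gamma\le n^2\mu$, and the proposition follows because $c\le n$. \done

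\pf{Theorem \ref{t2}} The lower bound was proved in \S\ref{lower}. If $\beta_k>0$, Lemma~\ref{lb}(a) gives $b_k>0$ and $\theta\ge\eta$. The upper bound then follows from Proposition~\ref{pvol} and Corollary~\ref{cred}. If $c\ge n$, then $\Gamma=1$ for every system, as noted at the start of this subsection. If $c<n$, then $\beta_c<1$ and so $\Gamma_{\max}>1$. \done

\pf{the second bound in Theorem \ref{t1}(c)} Take $k=1$ in Theorem~\ref{t2}. By Lemma~\ref{lb}(c), $\eta\ge\delta^{1/(c-1)}/(3n)$. Hence $\eta^{-2}\le9n^2\delta^{-2/(c-1)}$ and $\log(en/\eta)\le3\log(en/\delta)$. \done

\pf{Theorem \ref{t3}(b)} Assume $b_k>0$, since otherwise there is nothing to prove. Because $c-k\ge5k$, Lemma~\ref{lb}(b) gives $\theta^{-5k}\le1/b_k(G_U)\le\gamma^k/b_k$. Since $\log(et)\le2\sqrt t$ for $t\ge1$, Proposition~\ref{pvol} yields
\[
\gamma\le2\kappa_0n^3\theta^{-5/2}\le2\kappa_0n^3\gamma^{1/2}b_k^{-1/(2k)} .
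\]
Thus $\gamma\le4\kappa_0^2n^6b_k^{-1/k}$. Corollary~\ref{cred} and \eqref{glover} complete the proof. \done

\noindent{\bf Construction:} The controllers behind the upper bounds are obtained in three steps. First choose $U$ by one of the methods of this section. Next design a centralized controller $K_0$ for $PU$ with nearly optimal margin. Finally write $UK_0$ in the form \eqref{cen} and implement it as in \eqref{dis} with a large gain $g$. The matrices $W$, $V$, $E_i$ and $J_j$ depend only on the network.

\section{Concluding Remarks}

The rank condition of \cite{LWFM} is sensitive only to unstable eigenvalues which coincide exactly when it asks for more than one shared dimension to stabilize a system. Once a margin is required, all the unstable eigenvalues contribute according to their mutual distances. The network enters the worst-case bounds through the single number $c$, so doubling the vertex connectivity has the same effect on them as doubling a common shared dimension.

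One gap remains. For separated spectra, the exponent $1/c$ has been proved exact when $c=1$, and for every $c$ when $\chi$ is polynomially bounded. For $c\ge2$ and unrestricted $\chi$, the exponent is only shown to lie between $1/c$ and $\min\{1,2/(c-1)\}$. The factor two comes from the corona theorem, and we do not know whether it can be removed.

The upper bounds are existence results. They use a high coupling gain and ideal links, they place no limit on the private sub-states, and no efficient way of maximizing $\det G_X$ is claimed. Noisy links, transmission delays, discrete time and time-varying controllers have not been treated.

\end{document}
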